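# Generic Multiplier Rules without Closed Range for Weakly Closed Constraints in Reflexive Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplier rules are obtained for $C^1$ equality constraints whose derivative need not have closed range. If the constraint function is weakly closed and its domain is a separable reflexive Banach space, then the local cone of the level set equals the null space of the derivative at every point of a dense $G_\delta$ set. At these points, every constrained minimum of a differentiable cost has a normal, possibly discontinuous, multiplier. This property, required of all weakly sequentially continuous $C^1$ constraints, characterizes the separable reflexive spaces. For coercive, weakly lower semicontinuous $C^1$ costs and weakly closed $C^1$ constraints in reflexive spaces, and under a compactness condition, the rule holds at all global solutions for a generic attainable right-hand side. Genericity here refers to the graph of the value function. Finally, a $C^1$ constraint on Hilbert space, not weakly closed, is constructed for which the rule fails at every point.

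**Key Words.** Multiplier rules, local cone, constraint qualification, discontinuous multipliers, Baire category, reflexivity.

## 1. Introduction

Let $h:X\to Z$ be a continuously differentiable function between Banach spaces, and let $L(x)=h^{-1}(h(x))$ be its level set through $x$. The multiplier rule for an equality constraint rests on the tangency condition

$$N[Dh(x)]=\mathrm{LC}[L(x);x], \tag{1}$$

where $N$ denotes the null space and LC the local cone. Lyusternik (Ref. 1) proved (1) when $Dh(x)$ is onto. Bender (Ref. 2, Corollary 5.1) took (1) as a hypothesis and derived a multiplier rule with no assumption on the range of $Dh(x)$. He also showed by example that the multiplier may then be discontinuous. This raises the question of when (1) is true if the range is not closed.

In finite dimensions, the rank theorem gives (1) on an open dense set for every $C^1$ function. For sufficiently smooth or semialgebraic data, Sard's theorem gives the multiplier rule for almost all right-hand sides (Refs. 3 and 4). The infinite-dimensional counterparts of these facts use closed range. This is true of the rank conditions of Blot (Ref. 5) and of Bednarczuk, Leśniewski, and Rutkowski (Ref. 6), of the regularity conditions of Börgens, Kanzow, Mehlitz, and Wachsmuth (Ref. 7, Remark 4.5), and of Smale's theorem on Fredholm maps (Ref. 8). Sard's theorem itself fails in infinite dimensions (Refs. 9 and 10). Closed range is a serious restriction, since it excludes every compact derivative of infinite rank.

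The purpose of this paper is to show that both finite-dimensional facts have counterparts with no hypothesis on the range, provided that Bender's discontinuous multipliers are admitted. There are four results.

(A) If $X$ is separable and reflexive and $h$ is $C^1$ and weakly closed, then (1) holds on a dense $G_\delta$ set (Theorem 3.1 and Corollary 3.1). This set does not depend on the cost function.

(B) If $X$ is not both separable and reflexive, then some weakly sequentially continuous $C^1$ function on $X$ violates (1) on a dense $G_\delta$ set (Theorem 4.1).

(C) Consider a coercive $C^1$ problem in a reflexive space which satisfies the closedness and compactness conditions of Section 5. For a generic attainable right-hand side, in the topology of the graph of the value function, every global solution solves its own linearization (Theorem 5.1). For equality constraints, this is the multiplier rule with cost coefficient one.

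(D) Weak closedness cannot be omitted from (A). There is a $C^1$ constraint on separable Hilbert space for which (1) fails at every point. For a fixed linear cost, the rule with cost coefficient one fails at every point as well (Theorem 6.1).

Results (A) and (C) are statements about Baire category, and they give no information at a prescribed point or right-hand side. The examples of Section 7 show that category cannot be replaced by measure in (A), and that the multiplier rules in (A) and (C) become false if the multiplier is required to be continuous.

## 2. Notation and Preliminary Results

The letters $X,Y,Z,W$ denote real Banach spaces. The continuous dual of $Z$ is $Z^*$, and its algebraic dual is $Z'$. Weak convergence is written $\rightharpoonup$. A function is $C^1$ if it has a norm-continuous Fréchet derivative. A set is *residual* if it contains a dense $G_\delta$ set.

**Definition 2.1.** For $x\in S\subseteq X$, the *local cone* $\mathrm{LC}[S;x]$ consists of all limits of sequences $(x_n-x)/t_n$ with $x_n\in S$ and $t_n\downarrow0$. A function $f$ has the *Neustadt derivative* $Df(x)$ at $x$ if, for each $k$,

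$$[f(x+tv)-f(x)]/t\to Df(x)k\qquad\text{as }(t,v)\to(0^+,k).$$

If $h$ is $C^1$, the right side of (1) is always contained in the left side.

**Definition 2.2.** Let $C\subseteq W$ be nonempty, closed, and convex. A function $G:X\to W$ is *weakly closed relative to* $C$ if, for every $w\in W$,

$$x_n\rightharpoonup x,\quad \operatorname{dist}(G(x_n)-w,C)\to0\qquad\text{imply}\qquad G(x)-w\in C.$$

If $C=\{0\}$, then $G$ is simply called *weakly closed*.

**Remark 2.1.** Suppose that $G$ is weakly sequentially continuous, that is, $x_n\rightharpoonup x$ implies $G(x_n)\rightharpoonup G(x)$. Then $G$ is weakly closed relative to every such $C$.

This is the case if $G$ is a compact linear operator followed by a $C^1$ function. An example is any differential constraint $G(u)=F(\cdot,u,\nabla u)$ with $F$ of class $C^1$, regarded as a function from $H^s(O)$ to $C(\overline O)$, where $O\subset\mathbb R^n$ is a smooth bounded domain and $s>1+n/2$.

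**Definition 2.3.** A *normal multiplier* for $f$ and $h$ at $x$ is a functional $z'\in Z'$ such that

$$Df(x)+z'Dh(x)=0 .$$

**Remark 2.2.** (i) A linear functional has the form $z'H$, with $H$ linear and $z'\in Z'$, iff it vanishes on $N[H]$. Thus, a normal multiplier exists iff $Df(x)$ vanishes on $N[Dh(x)]$. If $X$ is reflexive and the derivatives are bounded, the Hahn–Banach theorem shows that this is equivalent to the existence of $z_n^*\in Z^*$ with

$$\|Df(x)+z_n^*Dh(x)\|\to0 .$$

(ii) If $Dh(x)$ is not onto, some nonzero $z'\in Z'$ annihilates its range. A rule which only asserts that the multipliers are not all zero is then satisfied automatically. For this reason, $z'$ is left out of the nontriviality conditions below.

The next lemma is the separation argument of Ref. 2, carried out in the null space of the equality constraint.

**Lemma 2.1.** Let $F:X\to\mathbb R$, $\Gamma:X\to Y$, and $H:X\to Z$ be linear. Let $B\subseteq Y$ be a closed convex cone with nonempty interior, and let $b\in B$.

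(a) Assume that $Fk\ge0$ whenever $Hk=0$ and $b+\Gamma k\in\operatorname{int}B$. Then there exist $\eta\ge0$, $y^*\in Y^*$, and $z'\in Z'$ such that $(\eta,y^*)\ne(0,0)$ and

$$\eta F+y^*\Gamma+z'H=0,\qquad y^*\le0\text{ on }B,\qquad y^*b=0. \tag{2}$$

(b) Assume that $B$ is the nonpositive orthant of $\mathbb R^m$, $m\ge0$, and that $Fk\ge0$ whenever $Hk=0$ and $b+\Gamma k\in B$. Then (2) holds with $\eta=1$.

**Proof.** (a) The subspace $\{(Fk,\Gamma k):k\in N[H]\}$ misses the open convex set $(-\infty,0)\times(\operatorname{int}B-b)$. Hence, some continuous functional $(\eta,y^*)$ vanishes on the subspace and is negative on the open set. It follows that $\eta\ge0$ and that $y^*(y-b)\le0$ for $y\in B$. The choices $y=0$ and $y=2b$ give $y^*b=0$. Remark 2.2(i) supplies $z'$.

(b) By scaling, $Fk\ge0$ for each $k\in N[H]$ such that $(\Gamma k)_i\le0$ whenever $b_i=0$. Apply Farkas' lemma in $N[H]$, and then Remark 2.2(i). ∎

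Three known theorems will be used.

**Theorem 2.1** (*Ekeland*, Ref. 11). Let $V:W\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and bounded below. If $V(w_0)<\infty$ and $M>0$, there exists $w$ such that

$$V(w)+M\|w-w_0\|\le V(w_0),\qquad V(u)\ge V(w)-M\|u-w\|\quad\text{for all }u\in W.$$

**Theorem 2.2** (*James*, Ref. 12). If $X$ is not reflexive, there exist bounded sequences $(u_j)$ in $X$ and $(\varphi_n)$ in $X^*$ such that $\varphi_n(u_j)=1$ for $n\le j$ and $\varphi_n(u_j)=0$ for $n>j$.

**Theorem 2.3** (*Amir and Lindenstrauss*, Ref. 13). Every reflexive space has a biorthogonal system $(e_i,e_i^*)_{i\in I}$ such that the $e_i$ span a dense subspace and the $e_i^*$ separate points.

**Remark 2.3.** Several constraint functions will be assembled as follows. Let $h_n:X\to\mathbb R$ be $C^1$ functions, each with a bounded derivative. Choose $c_n>0$ such that

$$\sum_n c_n\Big(|h_n(0)|+\sup_x\|Dh_n(x)\|\Big)<\infty .$$

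By uniform convergence, $h=(c_nh_n)$ is a Lipschitz $C^1$ function from $X$ to $l_2$. It is weakly sequentially continuous if each $h_n$ is.

## 3. Multiplier Rules at Generic Points

Set, inequality, and equality constraints can be treated together. In this section, $A\subseteq X$ is nonempty, closed, and convex, and $C\subseteq W$ is closed and convex with $0\in C$. The function $G:X\to W$ is $C^1$ and weakly closed relative to $C$. For $x\in A$, put

$$S(x)=\{u\in A:G(u)-G(x)\in C\},\qquad T(x)=\{k\in A-x:DG(x)k\in C\}.$$

If $A=X$, $C=\{0\}$, and $G=h$, then $S(x)=L(x)$ and $T(x)=N[Dh(x)]$.

**Lemma 3.1.** Let $X$ be reflexive. Let $u\in A$, $k\in X$, $\epsilon>0$, $0<t\le1$, and put $M=\|k\|+\epsilon$. Assume that, for every $x\in A$ with $\|x-u\|\le Mt$, there exists $v\in T(x)$ with $\|v-k\|\le\epsilon$. Then

$$\operatorname{dist}(u+tk,S(u))\le\epsilon t .$$

**Proof.** Fix $\rho>0$. Let $\mathcal P$ be the set of pairs $(s,x)\in[0,t]\times A$ for which

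$$\|x-u-sk\|\le\epsilon s,\qquad \operatorname{dist}(G(x)-G(u),sC)\le\rho s. \tag{3}$$

It contains $(0,u)$. Order $\mathcal P$ by setting $(s,x)\preceq(s',x')$ if $\|x'-x\|\le M(s'-s)$.

Consider a nonempty chain, and let $s_*$ be the supremum of its first components. Take an increasing sequence $(s_n,x_n)$ in the chain with $s_n\to s_*$. Then $(x_n)$ is a Cauchy sequence, with limit $x_*\in A$. Since $s_nC\subseteq s_*C$, the pair $(s_*,x_*)$ satisfies (3), and it is an upper bound for the chain. By Zorn's lemma, $\mathcal P$ has a maximal element $(s,x)$.

Suppose that $s<t$. Since $\|x-u\|\le Ms$, there exists $v\in T(x)$ with $\|v-k\|\le\epsilon$. For small $\delta>0$, we have $s+\delta\le t$, $x+\delta v\in A$, and

$$\|G(x+\delta v)-G(x)-\delta DG(x)v\|\le\rho\delta .$$

Because $sC+\delta C\subseteq(s+\delta)C$, the pair $(s+\delta,x+\delta v)$ satisfies (3). Since $\|v\|\le M$, this contradicts maximality. Hence, $s=t$.

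Now take $\rho=1/n$ and use $tC\subseteq C$. This gives $x_n\in A$ such that

$$\|x_n-u-tk\|\le\epsilon t,\qquad \operatorname{dist}(G(x_n)-G(u),C)\le1/n .$$

A subsequence converges weakly to some $\bar x\in A$ with $\|\bar x-u-tk\|\le\epsilon t$. By weak closedness, $\bar x\in S(u)$. ∎

**Theorem 3.1.** Let $X$ be separable and reflexive, and let $A,C,G$ be as above. There exists a dense $G_\delta$ subset $A_0$ of $A$ such that, for all $x_0\in A_0$ and $k\in T(x_0)$,

$$\operatorname{dist}(u+tk,S(u))/t\to0\qquad\text{as }u\to x_0\text{ in }A\text{ and }t\downarrow0. \tag{4}$$

In particular, $T(x_0)\subseteq\mathrm{LC}[S(x_0);x_0]$.

**Proof.** Let $(U_j)$ enumerate the closed balls with positive rational radii and with centers in a countable dense subset of $X$. Put

$$F_j=\{x\in A:T(x)\cap U_j\ne\emptyset\}.$$

Each $F_j$ is closed. Indeed, let $x_n\in F_j$, $x_n\to x$, and $k_n\in T(x_n)\cap U_j$. Along a subsequence, $k_n\rightharpoonup k\in U_j$. Then $x_n+k_n\rightharpoonup x+k$ and $DG(x_n)k_n\rightharpoonup DG(x)k$. Closed convex sets are weakly closed, so $k\in T(x)$.

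The boundary of $F_j$ relative to $A$ is therefore closed and nowhere dense in $A$. Let $A_0$ be the complement in $A$ of the union of these boundaries. By Baire's theorem, $A_0$ is a dense $G_\delta$ subset of $A$.

Let $x_0\in A_0$, $k\in T(x_0)$, and $\epsilon>0$. Choose $U_j$ containing $k$ and of diameter at most $\epsilon$. Then $x_0$ belongs to $F_j$ but not to its boundary. Hence, for some $r>0$, the set $F_j$ contains every $x\in A$ with $\|x-x_0\|\le2r$. Lemma 3.1 applies whenever $u\in A$, $\|u-x_0\|\le r$, and $t\le\min\{1,r/(\|k\|+\epsilon)\}$. This proves (4). ∎

**Corollary 3.1.** Let $X$ be separable and reflexive, and let $h:X\to Z$ be $C^1$ and weakly closed. There exists a dense $G_\delta$ set $X_0\subseteq X$, depending only on $h$, such that the following statements hold at each $x_0\in X_0$.

(i) $N[Dh(x_0)]=\mathrm{LC}[L(x_0);x_0]$.

(ii) If $f$ has a linear Neustadt derivative at $x_0$ and a local minimum on $L(x_0)$ at $x_0$, then a normal multiplier exists.

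(iii) Let $f$ and $g:X\to Y$ have linear Neustadt derivatives at $x_0$, and let $B\subseteq Y$ be a closed convex cone with nonempty interior. If $f$ has a local minimum on $g^{-1}(B)\cap L(x_0)$ at $x_0$, then there exist $\eta\ge0$, $y^*\in Y^*$, and $z'\in Z'$ such that $(\eta,y^*)\ne(0,0)$ and

$$\eta Df(x_0)+y^*Dg(x_0)+z'Dh(x_0)=0,\qquad y^*\le0\text{ on }B,\qquad y^*g(x_0)=0 .$$

**Proof.** Part (i) is Theorem 3.1 with $A=X$ and $C=\{0\}$.

For (iii), let $k\in N[Dh(x_0)]$ satisfy $g(x_0)+Dg(x_0)k\in\operatorname{int}B$. By (i), there exist $x_n\in L(x_0)$ and $t_n\downarrow0$ with $(x_n-x_0)/t_n\to k$. For large $n$,

$$g(x_0)+[g(x_n)-g(x_0)]/t_n\in B,$$

and convexity gives $g(x_n)\in B$. Thus, $f(x_n)\ge f(x_0)$ for large $n$, so $Df(x_0)k\ge0$. Lemma 2.1(a) now applies.

Part (ii) is the case $Y=\{0\}$. ∎

The local cone at an isolated point is $\{0\}$. Part (i) therefore has the following consequence, which does not involve optimization.

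**Corollary 3.2.** Let $X$ be separable and reflexive, and let $h:X\to Z$ be $C^1$ and weakly closed. If $h$ is injective, or merely has discrete level sets, then $Dh(x)$ is injective for all $x$ in a residual set.

**Remark 3.1.** The proof of Lemma 3.1 combines an ordering argument of Brezis–Browder type (Ref. 14) with the passage to a weak limit used for differential equations in reflexive spaces (Ref. 15). The category argument is that of Fort (Ref. 16). In finite dimensions, tangency at a given point was deduced from continuity properties of the linearized constraints by Janin (Ref. 17) and by Andreani, Martínez, Ramos, and Silva (Ref. 18).

Under a closedness hypothesis like Definition 2.2, Ref. 7, Proposition 3.3, gives approximate multipliers at points near a minimizer. By Remark 2.2(i), Corollary 3.1(ii) gives them at the minimizer itself when it lies in $X_0$.

## 4. Necessity of Separability and Reflexivity

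**Theorem 4.1.** For a Banach space $X$, the following statements are equivalent.

(a) $X$ is separable and reflexive.

(b) For every Banach space $Z$ and every weakly sequentially continuous $C^1$ function $h:X\to Z$, condition (1) holds on a residual set.

(c) For every such $Z$ and $h$, there is a set of the second category of points $x$ with the following property: each $f\in X^*$ which has a minimum on $L(x)$ at $x$ has a normal multiplier there.

**Proof.** By Corollary 3.1 and Remark 2.1, (a) implies (b). By Remark 2.2(i), (b) implies (c).

Suppose that (a) fails. It suffices to construct $h$ and a dense $G_\delta$ set of points $x$ for each of which some $f\in X^*$ is constant on $L(x)$ but does not vanish on $N[Dh(x)]$.

*Case I. $X$ is not reflexive.* Choose $f\in X^*$ and $e\in X$ with $f(e)=1$. The hyperplane $N[f]$ is not reflexive. Apply Theorem 2.2 to it, and extend each $\varphi_n$ to $X$ by setting $\varphi_n(e)=0$. Let $E$ be the closed span of the $u_j$. Since $(\varphi_n)$ is bounded,

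$$\varphi_n(u)\to0\qquad\text{for all }u\in E. \tag{5}$$

Choose compact nowhere dense sets $K_j\subset\mathbb R$ of positive measure such that every open interval contains one of them. Put

$$\alpha_n(t)=2^{-n}+\sum_{j=1}^n2^{-j}\exp[-n\operatorname{dist}(t,K_j)].$$

These functions are continuous, take values in $[0,1]$, and decrease pointwise to

$$\alpha=\sum_{j\ge1}2^{-j}\,\mathbf 1_{K_j}.$$

The function $\alpha$ vanishes on a dense $G_\delta$ set, but its integral over every nondegenerate interval is positive.

Let $\pi:X\to X/(E+\mathbb Re)$ be the quotient map. With $c_n$ as in Remark 2.3, define

$$h_n(x)=\varphi_n(x)-\int_0^{f(x)}\alpha_n(\tau)\,d\tau,\qquad h(x)=\big((c_nh_n(x))_n,\ \pi x\big).$$

Then $h$ is $C^1$ and weakly sequentially continuous.

Suppose that $h(x')=h(x)$, and put $t=f(x)$. Then $x'-x=se+u$ with $u\in E$, and

$$\varphi_n(u)=\int_t^{t+s}\alpha_n(\tau)\,d\tau\qquad\text{for all }n.$$

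By (5) and dominated convergence, $\int_t^{t+s}\alpha=0$. Hence, $s=0$, and $f$ is constant on every level set of $h$.

The points $x$ for which $t=f(x)$ satisfies $\alpha(t)=0$ form a dense $G_\delta$ subset of $X$. At such a point, put

$$k=e+\sum_{j\ge1}[\alpha_j(t)-\alpha_{j+1}(t)]\,u_j .$$

The series converges absolutely. Moreover, $f(k)=1$, $\pi k=0$, and

$$\varphi_n(k)=\alpha_n(t)-\alpha(t)=\alpha_n(t).$$

Thus, $Dh(x)k=0$, as required.

*Case II. $X$ is reflexive but not separable.* Take a system as in Theorem 2.3, normalized so that $\|e_i^*\|=1$. The index set $I$ is uncountable. Since the $e_i$ span a dense subspace, $(e_i^*x)_{i\in I}$ belongs to $c_0(I)$ for every $x$. Define

$$h:X\to c_0(I),\qquad h(x)=\big((e_i^*x)^3\big)_{i\in I}.$$

This is an injective continuous polynomial. It is weakly sequentially continuous, because bounded coordinatewise convergence in $c_0(I)$ implies weak convergence.

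Given $x$, only countably many of the numbers $e_i^*x$ are nonzero. Choose $i$ with $e_i^*x=0$. Then $Dh(x)e_i=0$ and $L(x)=\{x\}$, so $f=e_i^*$ has the required properties. ∎

## 5. Multiplier Rules for Generic Right-Hand Sides

The minimizers of a given cost function may all lie outside the set $X_0$ of Corollary 3.1. A different argument is therefore needed when the cost is fixed and the right-hand side varies.

Let $X$ be reflexive, but not necessarily separable. Let $A\subseteq X$ and $C\subseteq W$ be nonempty, closed, and convex, and let $f:X\to\mathbb R$ and $G:X\to W$ be $C^1$. For $w\in W$, consider the problem

$$P(w):\qquad\text{minimize }f(x)\quad\text{subject to}\quad x\in A,\quad G(x)-w\in C.$$

A *solution* is a global minimizer. The following hypotheses are imposed.

(H1) The function $f$ is weakly sequentially lower semicontinuous, the sets $\{x\in A:f(x)\le r\}$ are bounded, and $G$ is weakly closed relative to $C$.

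(H2) At least one of the following conditions holds.

- (a) If $x_n\rightharpoonup x$ in $A$ and $f(x_n)\to f(x)$, then $x_n\to x$.
- (b) If $x_n\rightharpoonup x$ in $A$, then

$$G(x_n)\rightharpoonup G(x),\qquad Df(x_n)\to Df(x),\qquad w^*DG(x_n)\to w^*DG(x)\quad(w^*\in W^*), \tag{6}$$

where the last two limits are in the norm of $X^*$.

**Remark 5.1.** These hypotheses place no restriction on the range of $DG(x)$ or on the interiors of $A$ and $C$. Condition (a) holds if $X$ is a Hilbert space and $f(x)=\|x\|^2+f_0(x)$ with $f_0$ weakly sequentially lower semicontinuous. Condition (b) holds if $f$ and $G$ each consist of a compact linear operator followed by a $C^1$ function.

Let $\Omega$ be the set of $w$ for which $P(w)$ is feasible. Let $V(w)$ be the infimum in $P(w)$, with $V=+\infty$ outside $\Omega$. The set $\Omega$ is often of the first category in $W$, so it is given its own metric,

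$$d(w,w')=\|w-w'\|+|V(w)-V(w')| .$$

If $V$ is continuous on $\Omega$, this metric induces the norm topology.

**Lemma 5.1.** Assume (H1). Then $V$ is bounded below and lower semicontinuous, $P(w)$ has a solution for each $w\in\Omega$, and $(\Omega,d)$ is completely metrizable.

**Proof.** By (H1) and reflexivity, $f$ attains its infimum on $A$. Hence, $V$ is bounded below.

Let $w_n\to w$, and let $x_n$ be feasible for $P(w_n)$ with $f(x_n)\to r<\infty$. A subsequence converges weakly to some $x\in A$. Since

$$\operatorname{dist}(G(x_n)-w,C)\le\|w_n-w\|,$$

the point $x$ is feasible for $P(w)$. Also, $f(x)\le r$. This proves lower semicontinuity and, with $w_n=w$, the existence of solutions.

The space $(\Omega,d)$ is isometric to the graph of $V$ in $W\times\mathbb R$. This graph is the intersection of the closed epigraph with the open sets $\{(w,r):V(w)>r-1/n\}$. It is thus a $G_\delta$ subset of a complete metric space, and so it is completely metrizable. ∎

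**Theorem 5.1.** Let $X$ be reflexive, let $f$ and $G$ be $C^1$, and assume (H1) and (H2). Let $\Omega_0$ be the set of $w\in\Omega$ such that every solution $x$ of $P(w)$ satisfies

$$Df(x)k\ge0\qquad\text{whenever}\qquad x+k\in A,\quad G(x)+DG(x)k-w\in C. \tag{7}$$

Then $\Omega_0$ is a dense $G_\delta$ subset of $(\Omega,d)$.

**Proof.** Density is proved first. Fix $w_0\in\Omega$ and $M>0$, and let $w$ be given by Theorem 2.1. Then

$$\|w-w_0\|\le[V(w_0)-\inf V]/M,\qquad V(w)\le V(w_0).$$

By lower semicontinuity, $d(w,w_0)\to0$ as $M\to\infty$. It remains to show that $w\in\Omega_0$.

Let $x$ solve $P(w)$, and let $k$ satisfy the two constraints in (7). For $0<s\le1$, put

$$w_s=w+G(x+sk)-G(x)-sDG(x)k .$$

By convexity, $x+sk\in A$ and

$$G(x+sk)-w_s=G(x)+sDG(x)k-w\in C.$$

Thus, $x+sk$ is feasible for $P(w_s)$, and

$$f(x+sk)\ge V(w_s)\ge f(x)-M\|w_s-w\| .$$

Since $\|w_s-w\|=o(s)$, it follows that $Df(x)k\ge0$.

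Next, let $E_m$ be the set of $w\in\Omega$ for which there exist a solution $x$ of $P(w)$ and a vector $k$ such that

$$\|k\|\le m,\qquad x+k\in A,\qquad G(x)+DG(x)k-w\in C,\qquad Df(x)k\le-1/m. \tag{8}$$

The complement of $\Omega_0$ is the union of the sets $E_m$, $m\ge1$. It suffices to show that each of them is closed.

Let $w_n\in E_m$ and $d(w_n,w)\to0$, and choose $x_n,k_n$ as in (8). Then $f(x_n)=V(w_n)\to V(w)$. Pass to a subsequence along which $x_n\rightharpoonup x$ and $k_n\rightharpoonup k$. As in Lemma 5.1, $x$ is feasible for $P(w)$ and $f(x)\le V(w)$. Hence, $x$ is a solution and $f(x_n)\to f(x)$.

Either alternative of (H2) now gives (6). Consequently,

$$DG(x_n)k_n\rightharpoonup DG(x)k,\qquad Df(x_n)k_n\to Df(x)k .$$

All four conditions in (8) pass to the limit, so $w\in E_m$. ∎

**Corollary 5.1.** Under the hypotheses of Theorem 5.1, let $A=X$, $W=Y\times Z$, $G=(g,h)$, and $C=B\times\{0\}$, where $B$ is a closed convex cone with nonempty interior. Let $(y,z)$ belong to the dense $G_\delta$ set $\Omega_0$, and let $x$ minimize $f$ subject to

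$$g(x)-y\in B,\qquad h(x)=z .$$

Then there exist $\eta\ge0$, $y^*\in Y^*$, and $z'\in Z'$ such that $(\eta,y^*)\ne(0,0)$ and

(i) $\eta Df(x)+y^*Dg(x)+z'Dh(x)=0$,

(ii) $y^*\le0$ on $B$,

(iii) $y^*(g(x)-y)=0$.

If the inequality constraint is absent, or consists of finitely many scalar inequalities, one may take $\eta=1$.

**Proof.** Apply Lemma 2.1 to (7), with $b=g(x)-y$. ∎

**Remark 5.2.** (i) Condition (7) is a qualification involving the cost function, of the kind that is assumed in Ref. 2, Theorem 5.2. Theorem 5.1 shows that it is satisfied generically.

(ii) The density argument uses Clarke's notion of calmness (Ref. 19). For the endpoint map of a finite-dimensional sub-Riemannian structure, Rifford and Trélat (Ref. 20) and Agrachev (Ref. 21) used subgradients of the value function to obtain normal minimizers on dense and on open dense sets. When the range is not closed, existence of a continuous multiplier need not be generic (Example 7.1). The property which passes from a dense set to a dense $G_\delta$ set is (7).

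## 6. Constraints Which Are Not Weakly Closed

In finite dimensions, every $C^1$ function is weakly closed. It is natural to ask whether this hypothesis is superfluous in Hilbert space as well. The next theorem shows that it is not.

**Theorem 6.1.** Let $X=\mathbb R\times l_2$ and $f(t,y)=t$. There exists a Lipschitz $C^1$ function $h:X\to l_2$ with the following properties.

(i) The function $f$ is constant on every level set of $h$.

(ii) For every $x\in X$, there exists $k\in N[Dh(x)]$ with $f(k)=1$.

(iii) For every $x\in X$, the range of $Dh(x)$ is dense.

Consequently, every $x$ minimizes $f$ on $L(x)$, and (1) fails at every $x$. The equation $\eta Df(x)+z'Dh(x)=0$ forces $\eta=0$. If $z'$ is continuous, it also forces $z'=0$.

The components of $h$ will be multiples of $\Phi_n(y)-t$, where $\Phi_n(y)\to0$ for every $y$. The main task is to arrange that, at each $y$, all the $\Phi_n$ have derivative one along a single vector of $l_2$.

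For $a,b>0$, put $\sigma=a+b$. Define $\psi$ by the rule $\psi(b,a)=-\psi(a,b)$ together with

$$\psi(a,b)=\begin{cases}4a^{1/4}-4b^{1/4},& b/16\le a\le b,\\[2pt] 8ab^{-3/4}-\tfrac52b^{1/4},& a\le b/16.\end{cases}$$

Put $P=\partial\psi/\partial a$ and $Q=-\partial\psi/\partial b$. Then $P(a,b)=Q(b,a)$, and

$$\begin{aligned}P&=a^{-3/4},& Q&=b^{-3/4}&&\text{if }b/16\le a\le b,\\ P&=8b^{-3/4},& Q&=\tfrac58b^{-3/4}+6ab^{-7/4}&&\text{if }a\le b/16.\end{aligned} \tag{9}$$

The rays $a=b/16$, $a=b$, and $a=16b$ divide the quadrant into four sectors. The formulas for $\psi,P,Q$ agree on these rays, so $\psi$ is $C^1$. In what follows, $K$ denotes an absolute constant which may change from line to line. On each sector,

$$|\psi|\le K\sigma^{1/4},\qquad K^{-1}\sigma^{-3/4}\le P,Q\le K\sigma^{-3/4},\qquad|\nabla P|+|\nabla Q|\le K\sigma^{-7/4}. \tag{10}$$

**Definition 6.1.** A pair of real numbers $(\alpha,\beta)$ is *admissible at* $(a,b)$ if $P\alpha+Q\beta=1$ and

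$$-1\le\beta b^{-3/4}\le2\quad\text{when }a\le b,\qquad\quad -1\le\alpha a^{-3/4}\le2\quad\text{when }b\le a .$$

For $a=b$, the two restrictions are equivalent, because then $\alpha a^{-3/4}+\beta b^{-3/4}=1$. Admissible pairs always exist: take $(1/P,0)$ if $a\le b$, and $(0,1/Q)$ otherwise. By (10), every admissible pair satisfies

$$|\alpha|+|\beta|\le K\sigma^{3/4}. \tag{11}$$

**Lemma 6.1.** Let $(\alpha_0,\beta_0)$ be admissible at $(a_0,b_0)$, let $\mu,\nu>0$, and put $\sigma_0=a_0+b_0$. There exists $\lambda\in\mathbb R$ such that $(\alpha_0+\lambda\mu,\beta_0+\lambda\nu)$ is admissible at $(a_0+\mu,b_0+\nu)$ and

$$(\mu+\nu)\lambda^2\le K\big[(\sigma_0+\mu+\nu)^{1/2}-\sigma_0^{1/2}\big]. \tag{12}$$

**Proof.** For $0\le s\le1$, let $a=a_0+s\mu$ and $b=b_0+s\nu$. With $P$ and $Q$ evaluated at $(a,b)$, put

$$\lambda(s)=\frac{1-P\alpha_0-Q\beta_0}{\mu P+\nu Q},\qquad\alpha=\alpha_0+\lambda(s)\mu,\qquad\beta=\beta_0+\lambda(s)\nu .$$

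Then $\lambda(0)=0$ and $P\alpha+Q\beta=1$. Divide $[0,1]$ into finitely many intervals on each of which $(a,b)$ stays in one sector. On such an interval, differentiation of the last identity gives

$$\lambda'=\frac{\mu P\kappa_1+\nu Q\kappa_2}{\mu P+\nu Q},\qquad \kappa_1=-\frac{\alpha P_a+\beta Q_a}{P},\qquad\kappa_2=-\frac{\alpha P_b+\beta Q_b}{Q}. \tag{13}$$

Thus, $\lambda'$ is a convex combination of $\kappa_1$ and $\kappa_2$.

It will be shown that admissibility is preserved on each interval. By symmetry, assume that $a\le b$ there. Put $\theta=\beta b^{-3/4}$. Then

$$\theta'=(\nu/b)\big(b^{1/4}\lambda'-\tfrac34\theta\big). \tag{14}$$

In the sector $b/16\le a\le b$, formula (9) gives

$$b^{1/4}\kappa_1=\tfrac34(1-\theta)(b/a)^{1/4},\qquad b^{1/4}\kappa_2=\tfrac34\theta .$$

In the sector $a\le b/16$, put $\xi=16a/b\in(0,1]$. Then

$$Q=\tfrac18(5+3\xi)b^{-3/4},\qquad P_a=0,\qquad P_b=-\tfrac34P/b,$$

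$$Q_a=6b^{-7/4},\qquad Q_b=-\tfrac1{32}(15+21\xi)b^{-7/4}.$$

Substitution of $P\alpha=1-Q\beta$ yields

$$b^{1/4}\kappa_1=-\tfrac34\theta,\qquad b^{1/4}\kappa_2=\frac{6+3\theta\xi}{5+3\xi}=\frac34\theta+\frac{24-3\theta(5-\xi)}{4(5+3\xi)} .$$

In both sectors, and for $i=1,2$, the quantity $b^{1/4}\kappa_i-\frac34\theta$ is nonpositive when $\theta\ge2$ and nonnegative when $\theta\le-1$. By (13) and (14), the same is true of $\theta'$. Hence, $\theta$ cannot leave $[-1,2]$.

Therefore, $(\alpha,\beta)$ is admissible for all $s\in[0,1]$. By (10), (11), and (13), $|\lambda'|\le K\sigma^{-1/4}$. The Cauchy–Schwarz inequality gives

$$(\mu+\nu)\lambda(1)^2\le K(\mu+\nu)\int_0^1[\sigma_0+s(\mu+\nu)]^{-1/2}\,ds,$$

which is (12) with $\lambda=\lambda(1)$. ∎

**Proof of Theorem 6.1.** Let $\epsilon_j=2^{-j}$, and define positive functions on $\mathbb R$ by

$$p_j(s)=\tfrac12\Big(\sqrt{s^2+4\epsilon_j^2}+s\Big),\qquad q_j(s)=p_j(-s).$$

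Direct computation gives

$$p_j^2+q_j^2=s^2+2\epsilon_j^2,\qquad(p_j^2)'=\frac{2p_j^2}{p_j+q_j},\qquad(q_j^2)'=-\frac{2q_j^2}{p_j+q_j}. \tag{15}$$

Moreover, $(p_j^2)''=2p_j^2(p_j+3q_j)/(p_j+q_j)^3$ lies in $[0,2]$, and so does $(q_j^2)''$. For $y\in l_2$, put

$$a_n(y)=\sum_{j\ge n}p_j(y_j)^2,\qquad b_n(y)=\sum_{j\ge n}q_j(y_j)^2,\qquad\sigma_n=a_n+b_n .$$

By (15) and the bounds on the second derivatives, $a_n$ and $b_n$ are positive $C^1$ functions on $l_2$. Their derivatives have norm at most $2\sigma_n^{1/2}$. Also, $\sigma_n\ge2\epsilon_n^2$, and $\sigma_n(y)\to0$ for each $y$.

Define $\Phi_n=\psi(a_n,b_n)$. By (10), $\Phi_n(y)\to0$ for each $y$, and

$$\|D\Phi_n(y)\|\le K\sigma_n^{-1/4}\le K\epsilon_n^{-1/2}.$$

Let $h_n(t,y)=\Phi_n(y)-t$, and form $h=(c_nh_n)$ as in Remark 2.3. Since $h_n(t,y)\to-t$, property (i) holds.

To prove (ii), fix $y$ and omit it from the notation. By (15), for $w\in l_2$,

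$$D\Phi_n(y)w=P(a_n,b_n)\sum_{j\ge n}\frac{2p_j^2w_j}{p_j+q_j}+Q(a_n,b_n)\sum_{j\ge n}\frac{2q_j^2w_j}{p_j+q_j}. \tag{16}$$

For each integer $m$, choose an admissible pair $(\alpha_m,\beta_m)$ at $(a_m,b_m)$. Apply Lemma 6.1 with $\mu=p_j^2$ and $\nu=q_j^2$, successively for $j=m-1,\dots,1$. This produces pairs $(\alpha_j,\beta_j)$ admissible at $(a_j,b_j)$, and numbers $\lambda_j$, such that

$$\alpha_j=\alpha_{j+1}+\lambda_jp_j^2,\qquad\beta_j=\beta_{j+1}+\lambda_jq_j^2,\qquad(p_j^2+q_j^2)\lambda_j^2\le K\big(\sigma_j^{1/2}-\sigma_{j+1}^{1/2}\big). \tag{17}$$

For fixed $j$, these numbers are bounded independently of $m$, and admissibility is a closed condition. A diagonal argument therefore gives admissible pairs and numbers $\lambda_j$ which satisfy (17) for all $j$. By (11), $\alpha_j$ and $\beta_j$ tend to zero. Hence,

$$\alpha_n=\sum_{j\ge n}\lambda_jp_j^2,\qquad\beta_n=\sum_{j\ge n}\lambda_jq_j^2 .$$

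Put $w_j=\frac12(p_j+q_j)\lambda_j$. The inequality in (17) gives $\sum_jw_j^2\le K\sigma_1^{1/2}$, so $w\in l_2$. By (16),

$$D\Phi_n(y)w=P(a_n,b_n)\alpha_n+Q(a_n,b_n)\beta_n=1\qquad\text{for all }n.$$

Thus, $k=(1,w)$ satisfies (ii).

Finally, let $z\in l_2$ be orthogonal to the range of $Dh(t,y)$. Since $\Phi_n$ does not depend on $y_j$ for $j<n$,

$$\sum_{n\le j}z_nc_n\,\partial\Phi_n/\partial y_j=0\qquad\text{for all }j.$$

By (16), $\partial\Phi_j/\partial y_j>0$. Induction on $j$ gives $z=0$, which proves (iii).

The last assertions follow by evaluating the multiplier equation at the vector $k$ of (ii), and then using (iii). ∎

**Remark 6.1.** (i) The construction is suggested by the counterexamples to Peano's theorem of Dieudonné (Ref. 22), Yorke (Ref. 23), and Hájek and Johanis (Ref. 24). The additional requirement here is that the vector field $(1,w)$ have $C^1$ first integrals which together determine $t$.

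(ii) Composition with a quotient map gives a function with properties (i)–(iii) on every Banach space which has $l_2$ as a quotient. Whether such a function exists on every infinite-dimensional separable reflexive space is not decided here.

## 7. Examples

**Example 7.1.** Let

$$X=Z=l_2,\qquad f(x)=\tfrac12\|x\|^2,\qquad h(x)=(x_n/n),$$

with no other constraints. The hypotheses of Corollaries 3.1 and 5.1 are satisfied, and each $x$ is the only feasible point for $z=h(x)$. The function $h$ is a homeomorphism of $l_2$ onto $(\Omega,d)$, because coordinatewise convergence together with convergence of norms implies convergence in $l_2$.

The equation $\eta Df(x)+z^*Dh(x)=0$ has a nonzero solution $(\eta,z^*)\in\mathbb R\times Z^*$ iff $(nx_n)\in l_2$. Such points $x$ form a countable union of compact sets, hence a set of the first category. Therefore, the multipliers in Corollaries 3.1 and 5.1 may be forced to be discontinuous at generic points and for generic right-hand sides.

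**Example 7.2.** Let $X=\mathbb R\times l_2$, and let $(r_n)$ enumerate the rationals. Let $\chi$ be a smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put

$$h_n(t,y)=y_n-\chi\big(2^n(t-r_n)\big),\qquad J_n=[r_n,r_n+2^{-n}],$$

and form $h$ as in Remark 2.3. Then $h$ is $C^1$ and weakly sequentially continuous.

If $t<t'$, then $J_n\subset(t,t')$ for infinitely many $n$. The equation $h(t,y)=h(t',y')$ would give $y_n'-y_n=1$ for these $n$, which is impossible. Thus, $t$ is constant on level sets.

By the Borel–Cantelli lemma, almost every $t$ lies in only finitely many $J_n$. For such $t$, the sequence $w_n=2^n\chi'(2^n(t-r_n))$ has finite support, and $(1,w)\in N[Dh(t,y)]$. Hence, (1) fails for almost every $t$ and every $y$, although it holds on a residual set by Corollary 3.1.

**Example 7.3.** Pompeiu (Ref. 25) constructed a strictly increasing, everywhere differentiable real function whose derivative vanishes on a dense $G_\delta$ set. Condition (1) fails on that set. Thus, continuity of the derivative cannot be omitted from Corollary 3.1, even in one dimension.
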